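# How Many Swaps Do Facility Restriction Areas Cost? The Locality Gap of k-Median with Surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Garg and Khandekar approach the budget constrained k-median problem by a local search that keeps one facility in each of several areas, in which the optimum is known to open X. We ask what such a surplus is worth to local search. We consider metric k-median with any number of disjoint areas, each with a quota, and compare a local optimum with a solution that exceeds every quota by a fixed rational factor X > 1.

The locality gap turns out to be a staircase. Let τ be a fixed non-integer, allow swaps of size τ log_X k, and let k grow. The gap is infinite if τ < 1, and it tends to exactly 3 + 2/⌊τ⌋ if τ > 1. For integer X the lower bounds arise from budgeted instances, and they refute the constant factor stated for the original single swap heuristic. We also treat the constraint of spanning an arbitrary matroid. Against a solution containing X ≥ 2 disjoint bases, swaps of size log_X k + O_ε(1) give a gap of at most 5 + ε.

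## 1 Introduction

The budgeted k-median problem asks for a cheapest set of k facilities that serves every client within a given distance α. The heuristic of [1] first covers the clients by *X-regions*. Each region has a *facility restriction area*, made of X disjoint balls of radius α centered at clients. A solution that obeys the budget has at least X facilities in each area, while the local search is required to keep only one there. This surplus is meant to give the search enough freedom, and [1] states a median factor of 13 for X = 3.

Consider the following example, with α = 1, k = 4 and an integer W ≥ 10. Three points z₁, z₂, z₃ are joined pairwise by edges of length 3. Attach oᵢ to zᵢ by an edge of length 1, and sᵢ to oᵢ by an edge of length 1/W. Attach u to z₁ by an edge of length 1, and v to u by an edge of length 1/2. Put W clients at v and at each sᵢ, and one client at every other point.

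The zᵢ define a region that covers all clients. Its area consists of u, the zᵢ and the oᵢ. The solution {u, s₁, s₂, s₃} costs between W/2 and W, and no permitted single swap improves it. Indeed, exchanging sᵢ for oᵢ loses 1 and gains at most 6/W, and every other permitted swap leaves a cost of at least W. Yet {v, o₁, o₂, o₃} obeys the budget and costs 13/2. So Theorem 5.4 of [1] does not hold as stated. The step that fails is its inequality (1), which here reads 1 ≤ 1/3.

We show that surplus does help when swaps are larger, and we determine by how much. Our setting is the following.

- **Input:** Facilities F and clients C in a metric space, an integer k, and disjoint *areas* Rᵢ ⊆ F with positive integer *quotas* rᵢ. A solution is a set of k facilities. Its cost is the sum of the distances from the clients to it. It is *valid* if it has at least rᵢ facilities in each Rᵢ.
- **Assumption:** The solution O used for comparison has *surplus X*, that is, |O ∩ Rᵢ| ≥ X rᵢ for every i.
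- **Output:** A *p-local optimum* S. This is a valid solution such that no cheaper valid solution arises by exchanging at most p facilities.

Let G_X(k, p) be the supremum of cost(S)/cost(O) over all such inputs, S and O. For every fixed rational X > 1 and every non-integer τ > 0, we prove that

$$
\lim_{k\to\infty} G_X\big(k,\lfloor \tau\log_X k\rfloor\big)=
\begin{cases}\infty & \text{if } \tau<1,\\ 3+2/\lfloor\tau\rfloor & \text{if } \tau>1.\end{cases}
$$

Without areas, swaps of size t have locality gap 3 + 2/t [2]. Thus quotas with surplus cost a factor log_X k in the swap size and, in the limit, nothing in the ratio. This is so even for a surplus of one percent.

Section 2 discusses earlier work, and Section 3 proves the lower bounds. Section 4 describes the algorithm and the swaps used to test it. Section 5 proves the upper bound, Section 6 treats matroids, and Section 7 concludes.

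## 2 Related Work

Arya et al. [2] proved the bound 3 + 2/t for unconstrained k-median and showed that it is tight. We use the rerouting argument of Gupta and Tangwongsan [3], and Lemma 3.1 adapts the tight example of [2].

For the budgeted problem, write guarantees as (distance factor, cost factor). Alamdari and Shmoys [4] obtained (4, 8), and the work of Vakilian and Yalçıner [5] gives (3, 7.081 + ε). Using other systems of balls, local search gives (7, 84) [6] and (7, 3 + ε) [7]. Our examples do not affect those results, and we do not improve their polynomial time guarantees. Our subject is the locality gap when the areas are arbitrary sets.

Quotas on groups of facilities were studied by Thejaswi, Ordozgoiti and Gionis [8] as diversity-aware k-median. For two groups with prescribed counts, Hajiaghayi, Khandekar and Kortsarz [9] proved a constant gap. Friggstad and Zhang [10] showed that it tends to 5, and not to 3, as the swaps grow. With many groups, Krishnaswamy et al. [11] showed that no constant swap size gives a constant gap. All of these compare with a solution that has no surplus. Apart from [1], we know of no study of surplus in this setting.

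Two known ideas guide our proof. Expansion yields augmenting paths of logarithmic length (see Motwani [12]), and swaps can be cut out of a digraph of capture arcs and matching arcs (Ahmadian, Friggstad and Swamy [13]). To locate the steps of the staircase we need two more:

1. A way to cut the digraph that loses exactly the factor 1 + 1/t, even around cycles.
2. A trade-off which lets t + 1 pieces of the digraph, each of size up to about log_X k, fit into one swap of size about t log_X k.

## 3 Locking the facilities

We start with a bad instance for unconstrained search, and then make each of its facilities take about log_X k exchanges to release. In this section F = C, and a point of weight w stands for w coincident clients.

**Definition 3.1** *A t-rigid core is a k₀-median instance with solutions S₀ and O₀, such that every nonempty set T ≠ S₀ with |T| ≤ k₀ and |T \ S₀| ≤ t costs strictly more than S₀. Its ratio is cost(S₀)/cost(O₀).*

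**Lemma 3.1** *There are 0-rigid cores with k₀ = 1 and arbitrarily large ratio. For each t ≥ 1 there are t-rigid cores with ratio arbitrarily close to 3 + 2/t.*

Proof. For t = 0, take two points of weights 1 and m. Let S₀ be the light point and O₀ the heavy one.

For t ≥ 1, let m ≥ t + 3 and D = 2(m − t) − 1. The instance consists of parts at mutual distance 2m.

- One part has sets U and V with |U| = m + tm² and |V| = m. For each x ∈ U and y ∈ V it has a grid point (x, y), joined to x and y by unit edges. All its weights are 1.
- The other m² parts are stars with unit edges. Each has a center of weight 1 and t + 1 leaves of weight D.

Let S₀ consist of U and the centers, and let O₀ consist of V and the leaves. They have equal size. Their costs are (3t + 2 + o(1))m³ and (t + o(1))m³ as m grows.

Suppose that in one part we close i facilities of S₀ and open j ≤ t others. We claim that the cost of that part rises by at least D(i − j) + i. Summing over the parts then proves rigidity.

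In a star whose center stays open, the change is −jD. If the center closes and j ≥ 1, the change is 1 + (t + 1 − 2j)D ≥ 1 + (1 − j)D. If the center closes and j = 0, it is at least 2m ≥ D + 1.

In the first part, at least m − t columns y have no new facility, either at y or at a grid point. For a closed x and such a y, the distance of (x, y) rises from 1 to at least 2. It rises to at least 3 unless row x contains a new grid point. Each new facility saves at most 2 in total. So the change is at least (m − t)(2i − j) − 2j ≥ (D + 1)i − Dj. ∎

Scale a core to have diameter at most 1/2, and multiply its weights by M. We add three kinds of points:

- *twins* (s, o), joined by an edge of length 1/W, where s has weight W and o has weight 1;
- *pivots* of weight 1;
- *padding points* of weight W, which serve only to raise k to the desired value.

Let S consist of S₀, the s-points and the padding. Let O consist of O₀, the o-points and the padding. Fix a depth h ≥ 1. We attach the new points in one of two ways, and use shortest path distances.

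**Construction A (any X > 1).** Put n₀ = k₀ and nᵢ = ⌈X nᵢ₋₁⌉. For 1 ≤ i ≤ h, layer i consists of nᵢ twins. Join their s-points and the padding points to one core point by unit edges. Regard S₀ as the s-points of layer 0. For 0 ≤ i < h, the area Rᵢ consists of the s-points of layer i and the o-points of layer i + 1, and its quota is nᵢ.

**Construction B (integer X ≥ 2).** To *lock* a point a, create pivots z₁, …, z_X joined pairwise by edges of length 3. Join z₁ to a by a unit edge. Create X twins (sᵢ, oᵢ), and join oᵢ to zᵢ by a unit edge. The point a, the zᵢ and the oᵢ form an area with quota 1. Lock every member of S₀, then every new s-point, and so on for h rounds. This hangs a tree of areas from each member of S₀. Attach the padding points to one pivot by edges of length 3/2.

In both constructions S is valid and O has surplus X.

Construction B is also a budgeted instance with α = 1, and O obeys the budget. Pivots are more than 2 apart, and every point is within distance 2 of a pivot. Each area is the union of the unit balls around its pivots. So these areas are produced by a legitimate run of the covering phase of [1], which forms X-regions only.

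**Lemma 3.2** *Suppose the core is t-rigid and p < (t + 1)(h + 1). In either construction, M and W can be chosen so that S is a p-local optimum and cost(S)/cost(O) is arbitrarily close to the ratio of the core.*

Proof. Let N be the number of added points of weight 1. The added points pay at most 2N in S and at most N in O. So the ratio tends to that of the core as M grows, uniformly in W. Given M, choose W larger than both N and cost(S).

Suppose a valid T with |S \ T| ≤ p is cheaper than S. An added point is at distance at least 1 from every other point except its twin. Hence T contains all the padding and meets every twin. Its part T₀ in the core therefore has at most k₀ points. Put q = |T₀ \ S₀|. We claim that |S \ T| ≥ q(h + 1).

In Construction A, let aᵢ and bᵢ be the numbers of s-points closed and o-points opened in layer i. For i ≥ 1, the twins give bᵢ ≥ aᵢ and the quotas give bᵢ ≥ aᵢ₋₁. Fix 0 ≤ j ≤ h. Use the second bound for i ≤ j and the first for i > j. This gives Σbᵢ ≥ Σaᵢ − a_j. Since q + Σbᵢ = Σaᵢ, we get a_j ≥ q for every j.

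In Construction B, put e = k₀ − |T₀|. At most e trees contain an open pivot or a twin with both points open. As T omits q + e members of S₀, at least q omitted members have a tree with neither. In such a tree, closing a locked point forces an o-point of its area to be open, and hence the twin of that point to be closed. This continues down to depth h and gives h + 1 closed facilities. The claim follows.

Thus q ≤ t. If T₀ ≠ S₀, the cost of the core rises by at least γM, where γ > 0 depends only on the core. This follows from rigidity, since facilities outside the core are at distance at least 1 from it. For γM > 2N we have a contradiction.

If T₀ = S₀, then T arises from S by replacing some s-points by their twins. This loses at least 1 and gains at most N/W < 1, again a contradiction. ∎

**Theorem 3.3** *Fix X > 1, an integer t ≥ 1 and ε > 0. There is a constant c such that*

1. *G_X(k, p) = ∞ whenever 1 ≤ p ≤ log_X k − c;*
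2. *G_X(k, p) ≥ 3 + 2/t − ε whenever 1 ≤ p ≤ (t + 1) log_X k − c.*

*For integer X, both bounds hold on budgeted instances with F = C that are covered by X-regions. In that case the gap is infinite as soon as k ≥ 1 + X + ⋯ + X^p.*

Proof. For fixed k₀, both constructions use O(X^h) facilities before padding. So we can take h = log_X k − O(1) in Lemma 3.2, with the cores of Lemma 3.1. For the last statement, use Construction B with k₀ = 1 and h = p. ∎

Taking p = 1 shows that Theorem 6.1 of [1] fails for every X ≥ 3.

## 4 Local Search Algorithm

The algorithm is that of [1], with larger swaps.

**Begin Local Search**

1. Choose any valid solution S.
2. As long as some cheaper valid T has |S \ T| ≤ p, replace S by T.
3. Return S.

Fix a p-local optimum S and a solution O ≠ S with surplus X. Put S′ = S \ O and O′ = O \ S. These sets have equal size. For o ∈ O′, choose a nearest facility in S. Let η(o) be that facility if it lies in S′, and an arbitrary member of S′ otherwise.

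For a client j, let s_j and o_j be its nearest facilities in S and O, at distances S_j and O_j. For o ∈ O′ and s ∈ S′, define the *gain* and the *loss*

$$
g(o)=\sum_{j:\,o_j=o}(S_j-O_j)^+,\qquad \ell(s)=2\sum_{j:\,s_j=s}O_j ,
$$

and extend them additively to sets. A client with o_j ∈ S has S_j ≤ O_j. Hence

$$
g(O')\ge \mathrm{cost}(S)-\mathrm{cost}(O),\qquad \ell(S')\le 2\,\mathrm{cost}(O). \tag{1}
$$

A *test swap* is a pair A ⊆ S′, B ⊆ O′ such that |B| ≤ |A| ≤ p, η⁻¹(A) ⊆ B, and (S \ A) ∪ B meets every quota.

**Lemma 4.1** *Every test swap satisfies g(B) ≤ ℓ(A).*

Proof. Let T = (S \ A) ∪ B. Reopening |A| − |B| members of A gives a valid solution that costs no more than T. So cost(T) ≥ cost(S).

Consider a client j. If o_j ∈ T, its cost changes by at most −(S_j − O_j)⁺, plus O_j in case s_j ∈ A. If o_j ∉ T, the facility of S chosen as nearest to o_j is still open, and it is within 2O_j + S_j of j. The change is then at most 2O_j if s_j ∈ A, and at most 0 otherwise. Summing gives cost(T) − cost(S) ≤ ℓ(A) − g(B). ∎

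We will satisfy the quotas through a random map f. Write X = b/a with integers b > a ≥ 1. In each area put r′ᵢ = (rᵢ − |S ∩ O ∩ Rᵢ|)⁺, and declare r′ᵢ members of S′ ∩ Rᵢ *locked*. The other members of S′ are *unlocked*. Note that |O′ ∩ Rᵢ| ≥ ⌈X r′ᵢ⌉.

Split the locked facilities of Rᵢ into sets of size a and at most one smaller set. To each set, of size r say, assign its own ⌈Xr⌉ members of O′ ∩ Rᵢ. This uses ⌈X r′ᵢ⌉ members in all. A set together with its assigned facilities is a *cell*.

Independently in each cell, let f be a uniformly random injection from the locked facilities to the assigned ones. A cell has at most b! injections, and none of them is onto. The definition gives the following.

**Property 4.1** *If f(s) ∈ B for every locked s ∈ A, then (S \ A) ∪ B meets every quota.*

## 5 Analysis

Fix an integer t ≥ 1. Constants in this section depend only on X and t. We will construct weighted test swaps that open each member of O′ with weight at least 1, and close each member of S′ with weight at most about 1 + 1/t.

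Let H be the digraph on S′ ∪ O′ with arcs o → η(o) and s → f(s). Every out-degree is at most one. So each component is either a tree directed towards an unlocked vertex, or a directed cycle with trees directed into it.

A vertex of O′ outside the image of f is *loose*. The *excess* of a component Γ is e(Γ) = |Γ ∩ O′| − |Γ ∩ S′|. It equals the number of loose vertices in Γ minus the number of unlocked ones. A tree component with no loose vertex is a *spare*, and Z denotes the number of spares. Spares have excess −1. The other components have nonnegative excess, and their excesses sum to Z.

Let v be a member of O′ or an unlocked vertex. A *branch at v* is a vertex set T containing v such that

- every vertex of T has a directed path to v inside T, and
- η⁻¹(s) ⊆ T for every s ∈ T ∩ S′.

A branch contains f(s) for each of its locked vertices s. Its *size* is |T ∩ S′|, and its *demand* is |T ∩ O′| − |T ∩ S′|. Its *ends* are the vertices of T ∩ O′ that are not f(s) for any s ∈ T. The number of ends equals the demand if v ∈ O′, and exceeds the demand by one if v is unlocked. A spare is a branch with no ends.

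By Property 4.1, disjoint branches with total demand at most 0 and total size at most p form a test swap.

**Lemma 5.1** *For a fixed v and x ≥ 1, the probability that some branch at v has at most t ends and size greater than x is at most (x + 1)^t X^{1−x}.*

Proof. Put m = ⌊x⌋. We explore H backwards with a queue of vertices of O′. It initially holds v if v ∈ O′, and η⁻¹(v) otherwise. A word in the letters *skip* and *look* directs the exploration. Each letter removes the next vertex o from the queue. A skip does nothing more. A look succeeds if o = f(s) for some s, and then appends η⁻¹(s) \ {v} in a fixed order. The exploration fails if a look fails or a letter finds the queue empty. No vertex enters the queue twice.

If the branch exists, skipping its ends and looking at its other vertices gives at least m successful looks. Cut this word at its m-th look. The number of possible words is at most $\binom{m+t}{t}$ ≤ (m + 1)^t.

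Now fix a word. The earlier successful looks reveal only arcs into other vertices. Suppose the current vertex lies in a cell with r locked and n assigned facilities, and i arcs of this cell are known. The look succeeds with probability (r − i)/(n − i) ≤ 1/X. A look at a vertex in no cell fails. So the word succeeds with probability at most X^{−m}. ∎

A vertex is *live* if it lies on a cycle or is reachable from a loose vertex, possibly itself. A vertex o ∈ O′ is *forked* if it is live and some other live o′ has η(o′) = η(o). Let K be the number of vertices that are forked for at least one choice of f. The next lemma says that if many vertices can be forked, then many spares are likely.

**Lemma 5.2** *Let κ = (b!)⁻². With probability at least κ/2 we have Z ≥ κK/4. If K = 0, then Z = 0 always.*

Proof. The live vertices of O′ are the loose ones and the images of live locked vertices. There are as many loose vertices as unlocked ones, and exactly Z unlocked vertices are not live. So O′ has exactly Z more live vertices than S′. Each live s ∈ S′ has λ(s) ≥ 1 live in-neighbors, and

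$$
\sum_{s\text{ live}}(\lambda(s)-1)=Z .
$$

Hence the number Y of forked vertices is at most 2Z, and Y = 0 implies Z = 0.

Suppose that o ≠ o′ satisfy η(o) = η(o′) and are both live under some choice f₀. We show that fixing f suitably on at most two cells makes both live. If they are not in a common cell, we simply make both loose.

So let both lie in a cell Q. For x ∈ {o, o′}, let P_x be the cycle through x under f₀ if there is one. Otherwise let P_x be a path from a loose vertex to x. If all vertices of O′ on P_o and P_{o′} lie in Q, it is enough that f = f₀ on Q.

Otherwise some P_x contains a vertex of O′ outside Q. Let w be the first such vertex met when going backwards from x, and let x′ be the other member of {o, o′}. The vertex x′ is not on P_x. If P_x is a cycle, this is because it enters η(x) only once. If P_x is a path, then x′ on it would put x on a cycle, contrary to our choice.

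On Q use f₀, except that any arc into x′ is redirected to an unused assigned facility of Q. On the cell of w, if there is one, use an injection that misses w. Now x′ and w are loose, and the path from w to x is intact. So both o and o′ are live.

Each of the K vertices is therefore forked with probability at least κ. Since E[Y] ≥ κK and Y ≤ K, we have Y ≥ κK/2 with probability at least κ/2. ∎

Put

$$
L=\log_X k,\qquad L_1=\log_X\max(K,1),\qquad L_2=L-L_1,\qquad \Delta=(t+2)\log_X L .
$$

Call a spare *short* if its size is at most L₂ + Δ.

**Lemma 5.3** *For all large k there is a choice of f with the following properties, where ε = O(1/log k).*

1. *Every branch with at most t ends has size at most L + Δ.*
2. *Every branch at a forked vertex with at most t ends has size at most L₁ + Δ.*
3. *At least (1 − ε)Z spares are short.*

Proof. Let θ = (L + Δ + 1)^t X^{1−Δ}, which is O(L⁻²). For 0 ≤ y ≤ L, the bound of Lemma 5.1 at x = y + Δ is at most θX^{−y}.

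A union bound over at most 2k vertices shows that (1) fails with probability at most 2θ. A union bound over the fixed set of K vertices that can be forked shows that (2) fails with probability at most θ.

The expected number of spares that are not short is at most kθX^{−L₂} = θ max(K, 1). It exceeds √θ · max(K, 1) with probability at most √θ.

For large k we have 3θ + √θ < κ/2. By Lemma 5.2, some f avoids these three events and has Z ≥ κK/4. If K ≥ 1, this gives (3) with ε = 4√θ/κ. If K = 0, there are no spares. ∎

Fix such an f. We next cut the other components into branches.

**Lemma 5.4** *Every component Γ that is not a spare has a family of branches, with positive weights, such that:*

1. *Each vertex of Γ ∩ O′ has total weight 1, and each vertex of Γ ∩ S′ has total weight at most 1.*
2. *Each branch has at most t ends, and demand between 0 and e(Γ).*
3. *Each branch of demand t is a branch at a forked vertex.*
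4. *The weighted sum of the demands lies between e(Γ) and (1 + 1/t)e(Γ).*

Proof. Following the arcs, we build at each o ∈ Γ ∩ O′ a branch T(o) with at most t ends. For a loose o, put T(o) = {o}. Once T(o) is known for all o ∈ η⁻¹(s), we process s by the following rule.

- If these branches have more than t ends in total, we *cut at s*. We output each of them, and put T(f(s)) = {f(s)} if s is locked.
- Otherwise we take their union together with s. If s is locked, we add f(s) and call the result T(f(s)). If s is unlocked, we output it.

By induction, o is live whenever T(o) has an end. At a cut, at least two of the output branches have ends, since each has at most t. So a branch with an end that is output at a cut is a branch at a forked vertex.

If Γ is a tree, the rule processes all of it, and we give weight 1 to each output branch. Along the path from a loose vertex to the root, every T(o) has an end. So a branch output at the unlocked root has demand between 0 and t − 1.

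Suppose Γ has a cycle o₁ → s₁ → ⋯ → o_q → s_q → o₁. First process all vertices off the cycle, giving weight 1 to the output. This leaves branches T(o) *pending* at the off-cycle in-neighbors of the sᵢ. Let E be their total number of ends.

If E ≤ t, output the union of the cycle and the pending branches, with weight 1. It has demand E and is a branch at every oᵢ. If E ≥ 1, some sᵢ has a live in-neighbor off the cycle, and then oᵢ is forked.

If E > t, put T(o₁) = {o₁} and apply the rule repeatedly around the cycle, using the same pending branches in every round. Any q consecutive steps include a cut, since otherwise they would collect more than t ends. So no branch wraps around onto itself. Some sᵢ is cut twice, say J rounds apart. Take the branches output after the first of these two cuts, up to and including the second, and give each weight 1/J. Discard the other output of these rounds.

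Statements (1) and (3), and the bound on the ends, now hold in all cases. All demands are nonnegative. Let ν be the weighted number of cuts. A vertex of S′ loses weight only through cuts at it, so the weighted demand is e(Γ) + ν. Each cut outputs demand at least t + 1. Therefore

$$
e(\Gamma)+\nu\ \ge\ (t+1)\,\nu .
$$

So ν ≤ e(Γ)/t, which proves (4). If ν = 0, the only branch is Γ itself. Otherwise ν ≥ 1, and so e(Γ) ≥ t. In both cases every demand is at most e(Γ). ∎

Let Z′ be the number of short spares, and take k large enough that ε < 1/t. A branch from Lemma 5.4 has demand d ≤ min(t, Z). Then Z′ ≥ (1 − ε)d > d − 1, so at least d short spares exist.

**Swaps Considered:**

1. Combine each branch from Lemma 5.4, of demand d, with d distinct short spares. Divide the weight of the branch equally among all choices of these spares.
2. Take each spare that is not short by itself, with weight 1.

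**Lemma 5.5** *Each of these swaps has size at most tL + (t + 1)Δ. Together they open each member of O′ with weight at least 1, and close each member of S′ with weight at most (1 + 1/t)/(1 − ε).*

Proof. Unless d = t, a swap consists of at most t branches, each of size at most L + Δ. If d = t, its first branch is at a forked vertex. By Lemma 5.3, its size is then at most

$$
(L_1+\Delta)+t(L_2+\Delta)\ \le\ tL+(t+1)\Delta .
$$

The weighted demand of all the branches from Lemma 5.4 lies between Z and (1 + 1/t)Z. It is shared equally by the Z′ short spares. So each short spare has weight between 1 and (1 + 1/t)/(1 − ε). The other spares have weight 1, and Lemma 5.4(1) covers the remaining vertices. ∎

**Theorem 5.6** *Fix a rational X > 1 and an integer t ≥ 1. For all large k, and all p ≥ t log_X k + (t + 1)(t + 2) log_X log_X k,*

$$
G_X(k,p)\le 3+\frac2t+O\!\left(\frac1{\log k}\right).
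$$

Proof. The swaps considered have demand at most 0 and size at most p, so they are test swaps. Add the inequalities of Lemma 4.1 with their weights. Gains and losses are nonnegative, so Lemma 5.5 gives g(O′) ≤ ℓ(S′)(1 + 1/t)/(1 − ε). Now apply Equation (1). ∎

**Theorem 5.7** *Fix a rational X > 1 and a non-integer τ > 0, and let p = ⌊τ log_X k⌋. If τ < 1, then G_X(k, p) = ∞ for all large k. If τ > 1, then G_X(k, p) tends to 3 + 2/⌊τ⌋. For integer X, the same holds for the ratio to the budgeted optimum, over budgeted instances whose covering phase forms only X-regions.*

Proof. Combine Theorems 3.3 and 5.6, with t = ⌊τ⌋ when τ > 1. In the budgeted case the areas are disjoint, and every solution that obeys the budget has surplus X. ∎

## 6 Extensions

Meeting the quotas means containing a basis of a partition matroid. We now take any matroid on F, and call a solution valid if it contains a basis. We show that, for integer surplus, the gap becomes bounded within an additive constant of the threshold in Theorem 3.3.

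We use two facts from [14, Chapters 39 and 41].

- *Brualdi's exchange theorem.* For bases I and B there is a bijection f: I → B such that I − s + f(s) is a basis for every s ∈ I.
- *Minimal improving cycles.* Let S be a common basis of matroids M₁ and M₂. For s ∈ S and o ∉ S, draw s → o if S − s + o is a basis of M₁, and o → s if it is a basis of M₂. Give the vertices real weights. If a directed cycle has positive weight, and no directed cycle on a proper subset of its vertices does, then exchanging its vertices gives a common basis.

**Theorem 6.1** *For every ζ > 0 there is a constant c with the following property. For any matroid and any integer X ≥ 2, if the solution O contains X disjoint bases and p ≥ log_X k + c, then every p-local optimum S satisfies cost(S) ≤ (5 + ζ) cost(O).*

Proof. Replace each facility of S ∩ O by two coincident parallel copies, one for each solution. Then S remains a p-local optimum, so we may assume that S and O are disjoint. Define η, g and ℓ as in Section 4. Lemma 4.1 holds with "contains a basis" in place of "meets every quota".

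Partition S into S⁰, S¹ and S², according as |η⁻¹(s)| is 0, 1 or at least 2. Put O² = η⁻¹(S²). Then |O²| = |S⁰| + |S²| and |O²| ≥ 2|S²|, so |O²| ≤ 2|S⁰|.

Let the bases of M₁ be the valid k-subsets of S ∪ O. Let the bases of M₂ be the k-subsets that contain S² and meet {s} ∪ η⁻¹(s) for every s ∈ S¹. Both are elongations of matroids. A common basis that omits at most p members of S defines a test swap.

In the exchange digraph, give o the weight g(o) and s the weight −ℓ(s). The *length* of a walk is its number of visits to S, and its weight counts vertices with multiplicity. A closed walk splits into cycles. So the second fact and Lemma 4.1 show that every closed walk of length at most p has weight at most 0.

Fix a basis I ⊆ S, and Brualdi bijections f₁, …, f_X from I to the disjoint bases in O. The digraph contains these arcs:

- s → fᵢ(s) for s ∈ I, and s → o for all s ∈ S \ I and o ∈ O;
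- o → η(o) for o ∈ O \ O², and o → s for all o ∈ O and s ∈ S⁰.

We send mass along walks. Start mass 2 at each vertex of S⁰. At o ∈ O, start mass 1 − 2/X if o = fᵢ(s) with s ∈ S⁰, mass 1 − 1/X if o = fᵢ(s) with s ∈ S¹, and mass 1 otherwise. Mass moves from o ∈ O \ O² to η(o), and from s ∈ I in equal parts to the fᵢ(s). It stops in O² and in S \ I.

Each vertex has at most one predecessor in this process. Summing the geometric series along the chain of predecessors shows that each o is visited with total mass exactly 1. It also shows that

$$
\text{the mass arriving at } o \text{ after at least } m \text{ visits to } S \text{ is at most } 2X^{-m}. \tag{2}
$$

So the walks of length greater than m have mass at most 2kX^{−m}, and all the mass stops. Each vertex of S is visited with mass at most 2.

Call a completed walk a *request* if it starts and ends in O, and an *offer* if it starts and ends in S. Any other walk can be closed by one listed arc. So can an offer with more than one vertex, after its last vertex is deleted. Hence every walk of length at most p that is not a request has weight at most 0. A request and an offer together form a closed walk.

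Let μ and μ′ be the total masses of requests and offers. The mass that starts in S and ends in O equals both 2|S⁰| − μ′ and |O²| − μ. Thus μ ≤ μ′ and μ ≤ k.

If a request of positive length ends at o, then the one-vertex request o has mass 1 − 1/X ≥ 1/2. There are at most 2μ such vertices o. By (2), the requests of length at least m ≥ 1 have mass at most 4μX^{−m}. Moreover μ = 0 or μ ≥ 1/3, since every nonzero starting mass is at least 1/3.

Let 0 < ε < 1/2 and p ≥ 1 + log_X(8k/ε²). Discard the walks longer than p, which have mass at most ε. If μ > 0, put

$$
m_1=\lceil\log_X(4\mu/\varepsilon)\rceil,\qquad m_2=\lceil\log_X(2k/(\varepsilon\mu))\rceil .
$$

Discard also the requests of length at least m₁, which have mass at most ε. The offers of length at most m₂ have mass at least (1 − ε)μ. Pair each remaining request with these offers, in proportion to their masses. Each pair has length at most m₁ − 1 + m₂ ≤ p.

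Use all remaining unpaired mass by itself. We obtain a sum of nonpositive weights, in which every remaining walk has a multiplier between its mass and 1/(1 − ε) times its mass.

The discarded mass is at most 2ε. By (2), the walks that visit a given o at least i times have mass at most 2^{2−i}. So discarding removes at most Σ_{i≥1} min(2ε, 2^{2−i}) = O(√ε) from the visits to o. Therefore

$$
\big(1-O(\sqrt\varepsilon)\big)\,g(O)\ \le\ \frac{2}{1-\varepsilon}\,\ell(S).
$$

For ε small enough in terms of ζ, Equation (1) completes the proof. ∎

## 7 Conclusions and Open Problems

The surplus built into the regions of [1] does not make single swaps sufficient. But when every quota has surplus X > 1, swaps of size slightly above t log_X k do asymptotically as well as unconstrained swaps of size t. No further improvement occurs until the size approaches (t + 1) log_X k.

These are statements about local optima. With n facilities, searching the neighborhood directly takes n^{O(log k)} time per step. We do not know whether the swaps our analysis needs can be found in polynomial time.

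Two other questions remain. Our bounds place the t-th step within O(log log k) of t log_X k, and we do not know whether this can always be reduced to a constant, as Theorem 6.1 does for t = 1 and integer X. We also do not know whether the later steps of the staircase hold for all matroids.
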